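\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\theenumi}{\roman{enumi}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}

\title[An entropy criterion for RSBM communities]{An entropy criterion for uniqueness of communities in regular stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines which communities can be identified in a regular stochastic block model with an \emph{arbitrary} degree matrix: clusters may differ in size and in total degree, and entries may be small or zero. We attach an explicit entropy to each way of merging clusters that keeps the partition equitable. For every degree matrix, the least of these finitely many entropies gives the growth rate of the number of valid partitions of the random graph. If the minimiser is unique and all total degrees are at least three, an all-or-nothing law holds. The graph asymptotically almost surely determines the merged clusters exactly, up to symmetry. No estimator detects how they split, and the model is contiguous to the one in which only the merged clusters are planted. The same entropies decide, apart from ties, when a random graph has an equitable partition that was not planted.
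\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In the \emph{regular stochastic block model} (RSBM), every vertex of cluster $i$ has exactly $a_{i,j}$ neighbours in cluster $j$, and the graph is otherwise uniformly random. It is also called the equitable random graph \cite{newman_martin, barucca}, and it includes random lifts and the incidence graphs of random regular hypergraphs. The usual sparse block model \cite{mns} has isolated vertices, so its communities cannot be recovered exactly. The RSBM has no such obstruction, which raises two questions. Does the graph determine its clusters? Can it be told apart from a graph in which they were never planted?

Brito, Dumitriu, Ganguly, Hoffman and Tran \cite{brito} treated two clusters of equal size. They showed that the model is asymptotically singular to the random regular graph, and that the clusters are unique when the degrees are large. Karmakar and Podder \cite{kp} extended both results to $k$ clusters of equal size and equal total degree. Their uniqueness theorem needs large entries that satisfy certain inequalities. Algorithmic questions are studied in \cite{barucca, bbkmw, kunisky_yu}, and \cite{isaev} shows that random regular graphs of large degree have no non-trivial equitable partition.

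In these results all vertices have the same total degree, and both answers are positive. Without that assumption either answer can be negative, and the boundary is hard to locate. Special cases include the thresholds for perfect matchings in regular hypergraphs \cite{cfmr, moore}, for occupation problems \cite{locked, pp}, and for decompositions into perfect matchings \cite{janson, frieze_pg}. The rigorous work on each uses the second moment method, which requires the global maximum of a non-concave function of the overlap of two solutions. The general sufficient condition of Backhausz, Bordenave and Szegedy \cite{bbs} likewise assumes the outcome of such a maximisation.

We answer both questions for general degree matrices. Call a way of merging clusters a \emph{quotient} if the merged partition is again equitable. Each quotient $Q$ has an entropy $\Phi(Q)$, given by the elementary formula \eqref{Phi}. In \S\ref{sec:count} we show that $\min_{Q} \Phi(Q)$ determines the exponential growth rate of the number of valid partitions, with no hypothesis on the matrix. In \S\ref{sec:compare} we show that the model is contiguous to a quotient if all finer quotients have larger entropy, and singular to it if one has smaller entropy. In \S\ref{sec:unique} we prove the main result: \emph{the graph determines the quotient of least entropy exactly, and reveals nothing finer}. The last two results exclude exact ties between entropies, and the last assumes total degrees at least $3$. We make no claim about efficient algorithms.

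The new idea is as follows. Two typical vertices of one cluster have isomorphic \emph{labelled} neighbourhoods, so the neighbourhoods can be exchanged by switching one boundary edge at a time. We show that these switches have small total influence on the posterior distribution. The posterior therefore treats all vertices of a cluster alike. This leaves finitely many possible overlaps, each described by a quotient, and no maximisation is needed.

Several tools are borrowed. The function $\Phi$ is an instance of the entropies of Bowen \cite{bowen} and Bordenave and Caputo \cite{bordenave_caputo}. Bounding correlations by revealing a few labels is due to Montanari \cite{montanari}. We also use Enflo's inequality \cite{enflo} and the double Markov lemma \cite{csiszar_korner}. The route from overlap concentration to contiguity through a truncated second moment follows \cite{charting}.

\subsection{Notations}\label{notation}
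Logarithms are natural, $0 \log 0 = 0$, $H$ is Shannon entropy and $D(\cdot \| \cdot)$ is relative entropy. For vectors and matrices, $|\cdot|$ is the $\ell^{1}$ norm. The letter $C$ denotes constants depending only on the parameters of the model. An event holds \emph{asymptotically almost surely} (a.a.s.)\ if its probability tends to $1$ as $n \to \infty$. A sequence of measures $\mu^{n}$ is \emph{contiguous to} $\nu^{n}$ if every event that holds a.a.s.\ under $\nu^{n}$ holds a.a.s.\ under $\mu^{n}$.

\subsection{Description of the model}\label{model}
Fix positive integers $s_{1}, \ldots, s_{k}$ and a $k \times k$ matrix $A = (a_{i,j})$ of non-negative integers, with no zero row, such that $s_{i} a_{i,j} = s_{j} a_{j,i}$. We regard the $s_{i}$ as part of the data $A$, and let $n \to \infty$ through values for which all $n s_{i} a_{i,i}$ are even. An \emph{$A$-partition} of a graph $G$ on $n \sum_{i} s_{i}$ labelled vertices is a map $\sigma: V(G) \to [k]$ such that $\mathcal{C}_{i} = \sigma^{-1}(i)$ has $s_{i} n$ vertices, each with exactly $a_{i,j}$ neighbours in $\mathcal{C}_{j}$. The RSBM $\mathcal{G}^{n}_{A}$ is a uniformly random pair $(G, \sigma)$ of a simple graph and an $A$-partition of it. The model of \cite{kp} has $s_{i} = 1$, positive entries and constant row sums.

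An \emph{automorphism} of $A$ is a permutation $\alpha$ of $[k]$ that preserves the $s_{i}$ and the $a_{i,j}$. An $A$-partition $\sigma$ is \emph{unique} if every $A$-partition of $G$ equals $\alpha \circ \sigma$ for an automorphism $\alpha$.

A \emph{quotient} is a partition $Q$ of $[k]$ such that, for all blocks $I, J$, the number $a_{I,J} = \sum_{j \in J} a_{i,j}$ is the same for all $i \in I$. Together with $s_{I} = \sum_{i \in I} s_{i}$, these numbers form new data $A/Q$. Merging the clusters of $\sigma$ gives an $A/Q$-partition $\sigma_{Q}$. The \emph{entropy} of $Q$ is
\begin{equation}\label{Phi}
\Phi(Q) = -\sum_{I \in Q} s_{I} \log s_{I} + \sum_{I, J \in Q} s_{I} \left( \frac{a_{I,J}}{2} \log (s_{I} a_{I,J}) - \log a_{I,J}! \right).
\end{equation}

Let $Q_{1}$ be the partition into singletons. The coarsest quotient $Q_{0}$ is found by colour refinement: start with one colour, and repeatedly recolour each vertex by its colour and its numbers of neighbours of each colour. By induction, the colour of a vertex is a function of its cluster that depends only on $A$. Hence $\tau_{Q_{0}} = \sigma_{Q_{0}}$ for any two $A$-partitions $\sigma, \tau$ of the same graph.

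\subsection{Configuration model and short cycles}\label{configuration}
Fix a quotient $Q$, condition on $\sigma_{Q}$, and let $V_{I} = \sigma_{Q}^{-1}(I)$. A \emph{type} is a pair $t = (i,j)$ with $a_{i,j} > 0$. A \emph{kind} is a pair of blocks $b = (I,J)$ with $a_{I,J} > 0$. We write $t \in b$ if $i \in I$ and $j \in J$, and set
\[
\bar{t} = (j,i), \quad \bar{b} = (J,I), \quad m_{t} = s_{i} a_{i,j}, \quad m_{b} = s_{I} a_{I,J}, \quad \pi_{b}(t) = \one\{t \in b\} \frac{m_{t}}{m_{b}}.
\]
Give each vertex of $V_{I}$ exactly $a_{I,J}$ half-edges of kind $(I,J)$. A \emph{pairing} $M$ is a perfect matching of the half-edges that joins each kind $b$ to $\bar{b}$. An \emph{array} $x$ assigns to each half-edge $p$ a type $x_{p}$ in its kind, and uses each type $t$ exactly $m_{t} n$ times. It is a \emph{labelling} if every vertex has a cluster $i$ for which it carries exactly $a_{i,j}$ half-edges of type $(i,j)$ for all $j$, and no others. An array \emph{fits} the edge $\{p,q\}$ if $x_{q} = \overline{x_{p}}$. The labellings that fit all edges of $M$ correspond to the $A$-partitions $\tau$ of the resulting multigraph with $\tau_{Q} = \sigma_{Q}$. Let $Z = Z(M)$ be their number.

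Let $\Prob_{0}$ be the uniform measure on pairings, and $\Prob$ the uniform measure on pairs $(x,M)$ in which the labelling $x$ fits $M$. Conditioned on simplicity, these give $\mathcal{G}^{n}_{A/Q}$ and $\mathcal{G}^{n}_{A}$ respectively. There are
\begin{equation}\label{labellings}
\frac{\prod_{I} (s_{I} n)!}{\prod_{i} (s_{i} n)!} \cdot \frac{\prod_{I,J} (a_{I,J}!)^{s_{I} n}}{\prod_{i,j} (a_{i,j}!)^{s_{i} n}}
\end{equation}
labellings. Each fits $\prod_{i<j} (s_{i} a_{i,j} n)! \prod_{i} (s_{i} a_{i,i} n - 1)!!$ pairings, and the same expression for $A/Q$ counts all pairings. By Stirling's formula,
\begin{equation}\label{first}
\E_{0} Z = \exp\big\{ n \big(\Phi(Q_{1}) - \Phi(Q)\big) + O(\log n) \big\}.
\end{equation}
The law of $M$ under $\Prob$ has density $L = Z / \E_{0} Z$ with respect to $\Prob_{0}$. Hence
\begin{equation}\label{sizebias}
\Prob[Z \leqslant n^{-1} \E_{0} Z] \leqslant n^{-1}.
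\end{equation}

A \emph{step} from a half-edge $p$ chooses another half-edge at the same vertex and moves to its partner. If $x$ fits $M$ and $x_{p} = t = (i,j)$, the number of steps from $p$ to half-edges of type $u = (i',j')$ is
\[
N(t,u) = \one\{j' = i\} \big(a_{i,i'} - \one\{i' = j\}\big).
\]
Define $N(b,b')$ for kinds in the same way. For a sequence of kinds $\gamma = (b_{0}, \ldots, b_{\ell})$, of length $\ell$, put $N_{\gamma} = \prod_{l=1}^{\ell} N(b_{l-1}, b_{l})$. If $\gamma$ is \emph{closed}, meaning $b_{\ell} = b_{0}$, let $N'_{\gamma}$ be the sum of $\prod_{l} N(t_{l-1}, t_{l})$ over all $t_{l} \in b_{l}$ with $t_{\ell} = t_{0}$.

We use the following standard facts about configuration models (see \cite{wormald}). A cycle of length $\ell$ has $2\ell$ traversals by steps, and their sequences of kinds form a class $\Gamma$. The expected number of traversals with sequence $\gamma$ tends to $N_{\gamma}$ under $\Prob_{0}$ and to $N'_{\gamma}$ under $\Prob$, so both numbers are constant on classes. By the method of moments, the numbers $X_{\Gamma}$ of cycles in the various classes converge to independent Poisson variables, with means
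\begin{equation}\label{poisson}
\lambda_{\Gamma} = \frac{1}{2\ell} \sum_{\gamma \in \Gamma} N_{\gamma} \ \text{ under } \Prob_{0}, \qquad \lambda'_{\Gamma} = \frac{1}{2\ell} \sum_{\gamma \in \Gamma} N'_{\gamma} \ \text{ under } \Prob.
\end{equation}
In particular, simplicity has probability bounded away from $0$, and a.a.s.\ statements transfer to the RSBM. The expected number of cycles of length $\ell \leqslant \sqrt{\log n}$ is at most $C^{\ell}$. Finally, for $c > 0$, the expected number of sets of $h$ vertices spanning at least $(1+c)h$ edges is at most $(Cn/h)^{h} (Ch/n)^{(1+c)h}$. So there is $\eta > 0$ such that a.a.s.
\begin{equation}\label{sparse}
\text{no set of $h$ vertices with $1 \leqslant h \leqslant \eta n$ spans at least $(1+c)h$ edges.}
\end{equation}

\section{Counting the partitions of RSBM}\label{sec:count}
Our first main result holds for every degree matrix.

\begin{theorem}\label{main_1}
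Let $Z_{A}(G)$ be the number of $A$-partitions of $G$. Under $\mathcal{G}^{n}_{A}$,
\[
\frac{1}{n} \log Z_{A}(G) \longrightarrow \Phi(Q_{1}) - \min_{Q} \Phi(Q)
\]
in probability, where the minimum is over all quotients.
\end{theorem}

We work under $\Prob$, for an arbitrary fixed quotient $Q$. Mark each edge of $M$ independently with probability $\eps$, and let $\omega$ be the set of marked edges. We consider two observations $\cO$:
\begin{itemize}
\item the \emph{pinned} observation consists of $M$, $\omega$ and the values of $x$ on the half-edges of $\omega$;
\item the \emph{cut} observation consists of $M \setminus \omega$ alone.
\end{itemize}
Let $x^{1}, x^{2}$ be fresh independent samples from the law of $x$ given $\cO$. Then $(x, x^{1}, x^{2})$ is exchangeable, and all three labellings fit $M \setminus \omega$.

The \emph{overlap} of two arrays is the matrix
\[
R_{x,y}(t,t') = n^{-1} \#\{p : x_{p} = t,\ y_{p} = t'\}.
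\]
Both its margins equal $(m_{t})$. We call $R$ a \emph{block overlap} if it is a limit of overlaps of labellings, satisfies $R(t,t') = R(\bar{t}, \bar{t}')$, and has the form
\begin{equation}\label{block}
R(t,t') = \begin{cases} m_{t} m_{t'} / m_{c} & \text{if } \kappa(t) = \kappa'(t') = c, \\ 0 & \text{if } \kappa(t) \neq \kappa'(t'). \end{cases}
\end{equation}
Here $\kappa$ and $\kappa'$ map the types onto a common set of \emph{colours}, and $m_{c} = \sum_{\kappa(t) = c} m_{t} = \sum_{\kappa'(t) = c} m_{t}$. There are finitely many block overlaps.

\begin{prop}\label{overlap}
For either observation there is a sequence $\eps = \eps_{n} \to 0$ such that the distance from $R_{x,x^{1}}$ to the set of block overlaps tends to $0$ in probability. The sequence can be chosen to eventually exceed any given sequence tending to $0$.
\end{prop}

Each block overlap $R$ determines a quotient, as follows. The colours are the connected components of the support of $R$, viewed as a bipartite graph. So all types of one colour have the same kind, and reversal of types induces an involution $c \mapsto \bar{c}$. The \emph{$\kappa$-profile} of a cluster $i$ lists how many half-edges of each $\kappa$-colour a vertex of that cluster carries. Then
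\begin{equation}\label{profile}
\kappa(i,j) = \kappa'(i',j') \implies \text{the $\kappa$-profile of $i$ equals the $\kappa'$-profile of $i'$.}
\end{equation}
Indeed, if $R_{x,y}$ is close to $R$, a positive fraction of the vertices have cluster $i$ in $x$ and $i'$ in $y$, while an arbitrarily small fraction have a half-edge with $\kappa(x_{p}) \neq \kappa'(y_{p})$.

Let $Q_{R}$ be the partition of $[k]$ by $\kappa'$-profile. By \eqref{profile}, each colour $c$ occurs in exactly one block $I(c)$ of $Q_{R}$, and it occurs the same number $a_{c}$ of times at every cluster of this block. Thus $m_{c} = s_{I(c)} a_{c}$. If $\kappa'(i,j) = c$, then $j \in I(\bar{c})$. Say that $(I,J)$ \emph{carries} $c$ if $I(c) = I$ and $I(\bar{c}) = J$. It follows that $Q_{R}$ is a quotient refining $Q$, in which $a_{I,J}$ is the sum of $a_{c}$ over the colours carried by $(I,J)$. With $\psi(a) = \log (a!^{2} / a^{a})$ and $\psi(0) = 0$, set
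\[
\Delta_{R} = \frac{1}{2} \sum_{I, J \in Q_{R}} s_{I} \Big( \psi(a_{I,J}) - \sum_{c \text{ carried by } (I,J)} \psi(a_{c}) \Big).
\]
We have $\psi(1) = \psi(2) = 0 < \psi(3)$, and the increments $\log(a+1) - a \log(1 + 1/a)$ of $\psi$ increase for $a \geqslant 1$. Hence $\psi(a')/a' < \psi(a)/a$ whenever $1 \leqslant a' < a$ and $a \geqslant 3$. So $\Delta_{R} \geqslant 0$, and
\begin{equation}\label{Delta}
\Delta_{R} = 0 \implies a_{I,J} = a_{J,I} = 2 \text{ whenever $(I,J)$ carries more than one colour.}
\end{equation}

\begin{prop}\label{moment}
Let $R$ be a block overlap and $\delta > 0$. For all small $\eta > 0$ and large $n$, the expected number under $\Prob$ of labellings $y$ that satisfy $|R_{x,y} - R| \leqslant \eta$ and fit all but at most $\eta n$ edges of $M$ is at most
\[
\exp\big\{ n \big(\Phi(Q_{1}) - \Phi(Q_{R}) - \Delta_{R} + \delta\big) \big\}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main_1}]
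The lower bound follows from \eqref{first} and \eqref{sizebias}, applied to a minimising quotient.

For the upper bound take $Q = Q_{0}$, so that $Z$ counts all $A$-partitions. Use the pinned observation with $\eps_{n}$ from Proposition~\ref{overlap}. Then $x^{1}$ is uniform among the labellings that fit $M$ and agree with $x$ on $\omega$. Let $Z'$ be their number. Given $(M, \omega)$, the labelling $x$ is uniform among $Z$ labellings, which fall into at most $k^{2|\omega|}$ groups according to their values on $\omega$. So $Z' \geqslant Z k^{-2|\omega|}/n$ with probability at least $1 - 1/n$, and a.a.s.
\begin{equation}\label{pincost}
\log Z' = \log Z - o(n).
\end{equation}
Fix $\delta > 0$, and then $\eta$ as in Proposition~\ref{moment}. By Proposition~\ref{overlap}, a.a.s.\ at least half of the $Z'$ labellings have overlap with $x$ within $\eta$ of a block overlap. By Proposition~\ref{moment} and Markov's inequality, a.a.s.\ $\log Z' \leqslant n(\Phi(Q_{1}) - \min \Phi + 2\delta)$.
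\end{proof}

\subsection{Exchanging two neighbourhoods}
For half-edges $p$ and $w$, let $F_{p}(w)$ be the law of $(x_{p}, x_{w})$ given $\cO$, viewed as a Euclidean vector. We give $F_{p}$ the Hilbert norm for which $\|F_{p}\|^{2}$ is the average of $\|F_{p}(w)\|_{2}^{2}$ over $w$. Thus $\|F_{p}\| \leqslant 1$.

\begin{lemma}\label{exchange}
Let $p, q$ be independent uniformly random half-edges, and let $0 < \delta < 1$. For either observation there is $\eps = \eps(n) \in [\delta e^{-1/\delta}, \delta]$ such that
\[
\E\big[ \one\{x_{p} = x_{q}\} \|F_{p} - F_{q}\|^{2} \big] \leqslant 12 \delta + o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: influences.} In the pinned case, the posterior is uniform on the labellings that fit $M \setminus \omega$ and agree with $x$ on the marked half-edges. In the cut case, given $M \setminus \omega = M'$, it is the law of $x$ conditioned on $M \supset M'$. Neither description involves $\eps$, or the way in which the marked half-edges are paired. Write $F_{p}(\omega)$ to show the dependence on the marks, and put
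\[
\nabla_{e} = F_{p}(\omega \cup \{e\}) - F_{p}(\omega \setminus \{e\}), \qquad \chi(\eps) = \E \sum_{e \in M} \|\nabla_{e}\|^{2}.
\]
Let $e$ be the edge containing a fixed half-edge. Of the two terms in $\nabla_{e}$, the one based on less information is a conditional expectation of the other. Russo's formula therefore gives
\[
\frac{d}{d\eps} \E \|F_{p}\|^{2} = \E \sum_{e \in M} \big( \|F_{p}(\omega \cup \{e\})\|^{2} - \|F_{p}(\omega \setminus \{e\})\|^{2} \big) = \pm \chi(\eps),
\]
with the plus sign in the pinned case and the minus sign in the cut case. Hence $\int_{0}^{1} \chi \leqslant 1$, and some $\eps \in [\delta e^{-1/\delta}, \delta]$ satisfies $\eps \chi(\eps) \leqslant \delta$. Fix this $\eps$.

Let $B(p,r)$ be the set of vertices within distance $r$ of the vertex of $p$. Let $\chi_{r}$ be the contribution to $\chi$ from edges with exactly one end in $B(p,r)$. Since $\sum_{r \geqslant 0} \chi_{r} \leqslant \chi$, some $r \leqslant 1/\eps$ satisfies $\chi_{r} \leqslant \eps \chi \leqslant \delta$. Fix this $r$. Note that $r$, $1/\eps$ and $\chi$ are bounded in terms of $\delta$.

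\emph{Step 2: switches.} Let $\mathcal{B}$ be the event that $x_{p} = x_{q}$, and that $B(p,r)$ and $B(q,r)$ induce disjoint trees with no edge between them. The probability that $x_{p} = x_{q}$ but $\mathcal{B}$ fails is $o(1)$.

The type of one half-edge determines the multiset of types at its vertex. So on $\mathcal{B}$, working outwards from $p$ and $q$, we can build an involution $\phi$ of the half-edges that exchanges the two balls, maps $p$ to $q$, and fixes everything else. It preserves $x$, the grouping of half-edges into vertices, and the set of edges inside the balls. Choose $\phi$ as a function of $x$, $p$, $q$ and these inside edges, and condition on these data and on $\mathcal{B}$.

Define the following maps on $(M, \omega)$.
\begin{itemize}
\item For each edge $e$ inside $B(p,r)$, the map $T_{e}$ exchanges the marks of $e$ and $\phi(e)$.
\item For each half-edge $h$ leading out of $B(p,r)$, the map $T_{h}$ exchanges the partners of $h$ and $\phi(h)$. Each mark stays with the half-edge outside the balls.
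\end{itemize}
These are commuting involutions that preserve the conditional measure. As operators on $L^{2}$ they are simultaneously diagonalisable with eigenvalues $\pm 1$, and wherever their product $T_{*}$ has eigenvalue $-1$, so does one of the factors. This gives Enflo's inequality
\begin{equation}\label{enflo}
\E \|F_{p} - F_{p} \circ T_{*}\|^{2} \leqslant \sum_{T} \E \|F_{p} - F_{p} \circ T\|^{2}.
\end{equation}
The map $T_{*}$ applies $\phi$ to the whole configuration, and $\phi$ is a symmetry of the model. So $(F_{p} \circ T_{*})(w) = F_{q}(\phi(w))$, which equals $F_{q}(w)$ for all but boundedly many $w$. It remains to bound the right side of \eqref{enflo}, integrated over $\mathcal{B}$.

\emph{Step 3: the two sums.} Consider $T_{e}$, and let $f = \phi(e)$. The difference $F_{p} - F_{p} \circ T_{e}$ vanishes unless exactly one of $e, f$ is marked, which has probability $2\eps(1-\eps)$. It then equals $\pm(\nabla_{e} - \nabla_{f})$, evaluated at $\omega \setminus \{e,f\}$. Averaging over the marks, its squared norm is at most $4\eps \E (\|\nabla_{e}\|^{2} + \|\nabla_{f}\|^{2})$. These terms contribute at most $4 \eps \chi \leqslant 4\delta$ in total.

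Consider $T_{h}$, and let $e, f$ be the edges containing $h$ and $\phi(h)$. By the start of Step 1, $F_{p}(\omega \cup \{e,f\})$ is invariant under $T_{h}$. Therefore
\begin{align*}
\E \|F_{p} - F_{p} \circ T_{h}\|^{2} &\leqslant 4 \E \|F_{p}(\omega) - F_{p}(\omega \cup \{e,f\})\|^{2} \\
&\leqslant 8 \E \|\nabla_{e}\|^{2} + 8 \eps^{-1} \E \|\nabla_{f}\|^{2},
\end{align*}
where the factor $\eps^{-1}$ pays for evaluating $\nabla_{f}$ with $e$ marked. The first terms contribute at most $8 \chi_{r} \leqslant 8 \delta$. The half-edge $q$ is independent of $(x, M, \omega, p)$, and a given edge meets $B(q,r)$ with probability $O(1/n)$. So the second terms contribute $O(\chi/(\eps n)) = o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{overlap}}
Let $\delta \to 0$ slowly in Lemma~\ref{exchange}. This gives $\eps_{n} \to 0$, as slowly as we wish, along which the expectation in the lemma tends to $0$.

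Let $S(t,t',t'')$ be $n^{-1}$ times the number of $p$ with $(x_{p}, x^{1}_{p}, x^{2}_{p}) = (t,t',t'')$. Fix these three types and put
\[
u_{p} = \one\{x_{p} = t\} \big( \one\{x^{1}_{p} = t'\} - R_{x,x^{1}}(t,t')/m_{t} \big).
\]
Then $|u_{p}| \leqslant 1$, $\sum_{p} u_{p} = 0$, and
\[
Y := \frac{1}{n} \sum_{p} u_{p} \one\{x^{2}_{p} = t''\} = S(t,t',t'') - \frac{R_{x,x^{1}}(t,t') R_{x,x^{2}}(t,t'')}{m_{t}}.
\]
We have $\E[Y^{2} \mid \cO, x, x^{1}] = n^{-2} \sum_{p,w} u_{p} u_{w} F_{p}(w)(t'',t'')$. Since $\sum_{p} u_{p} = 0$, we may replace $F_{p}$ by $F_{p} - F_{q}$ and average over the $q$ with $x_{q} = t$. Hence $\E Y^{2} \to 0$. By exchangeability, the same holds with the three labellings permuted. Also, $R_{x,x^{1}}(t,t') - R_{x,x^{1}}(\bar{t}, \bar{t}') \to 0$ in probability, because both labellings fit $M \setminus \omega$.

By compactness, $S$ is a.a.s.\ close to a limit of such tables for which all these identities hold exactly. After normalisation, this limit is the law of a triple $(t_{0}, t_{1}, t_{2})$ in which any two entries are independent given the third. We must show that the law of $(t_{0}, t_{1})$ has the form \eqref{block}.

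Let $c$ be the component of the support of $(t_{0}, t_{1})$ that contains this pair. The law of $t_{2}$ given $(t_{0}, t_{1})$ depends only on $t_{0}$, and also only on $t_{1}$, so it depends only on $c$. Thus, given $t_{2}$, the law of $(t_{0}, t_{1})$ is a mixture of its laws given $c$. It is also a product measure, whose support is connected. So the mixture has a single term, and $t_{0}, t_{1}$ are independent given $c$. This is \eqref{block}. \qed

\subsection{Proof of Proposition~\ref{moment}}
Fix $x$. Write $o_{\eta}(1)$ for quantities that vanish as $n \to \infty$ and then $\eta \to 0$. If $|R_{x,y} - R| \leqslant \eta$, then $\kappa'(y_{p}) = \kappa(x_{p})$ for all but $\eta n$ half-edges. So there are $e^{o_{\eta}(1) n}$ choices for the colours $\kappa'(y_{p})$. These colours determine the $Q_{R}$-block of each vertex. Given them, the number of labellings $y$ is at most
\begin{equation}\label{candidates}
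\frac{\prod_{I \in Q_{R}} (s_{I} n)!}{\prod_{i} (s_{i} n)!} \cdot \frac{\prod_{c} (a_{c}!)^{s_{I(c)} n}}{\prod_{i,j} (a_{i,j}!)^{s_{i} n}}.
\end{equation}

For a non-negative matrix $\rho$ with row sums $\rho(t)$, put
\[
h(\rho) = \sum_{t,t'} \rho(t,t') \log \frac{\rho(t)}{\rho(t,t')}.
\]
This function is continuous, concave and homogeneous of degree one. It is unchanged when $\rho$ is replaced by $\bar{\rho}(t,t') = \rho(\bar{t}, \bar{t}')$. By \eqref{block},
\[
h(R) = \sum_{c} m_{c} \log m_{c} - \sum_{t} m_{t} \log m_{t}.
\]

Given $x$, the law of $M$ is invariant under all permutations of half-edges that preserve $x$. So the probability of fitting all but $\eta n$ edges is the same for all arrays $y'$ with $R_{x,y'} = R_{x,y}$. There are $e^{n(h(R) + o_{\eta}(1))}$ such arrays.

For fixed $M$, we count those that fit all but $\eta n$ edges. Select one half-edge from each edge. The values of $y'$ on the selected half-edges determine $y'$ up to $e^{o_{\eta}(1) n}$ choices. The contribution $\rho$ of these half-edges to $R_{x,y'}$ takes polynomially many values and satisfies $|\rho + \bar{\rho} - R| \leqslant C \eta$. For each $\rho$ there are at most $e^{n h(\rho)}$ ways to choose the selected values, and $h(\rho) \leqslant h(\rho + \bar{\rho})/2 = h(R)/2 + o_{\eta}(1)$.

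The probability in question is therefore at most $e^{-n(h(R)/2 - o_{\eta}(1))}$. By Stirling's formula, its product with \eqref{candidates} has exponential rate at most
\[
\Phi(Q_{1}) + \sum_{I \in Q_{R}} s_{I} \log s_{I} - \sum_{c} \Big( \frac{m_{c}}{2} \log m_{c} - s_{I(c)} \log a_{c}! \Big) + o_{\eta}(1).
\]
Since $m_{c} = s_{I(c)} a_{c}$, this equals $\Phi(Q_{1}) - \Phi(Q_{R}) - \Delta_{R} + o_{\eta}(1)$. \qed

\section{Comparing RSBM with its quotients}\label{sec:compare}
Fix a quotient $Q$. Let $\mu^{n}$ be the law of $(G, \sigma_{Q})$ under $\mathcal{G}^{n}_{A}$, and $\nu^{n}$ the law of $\mathcal{G}^{n}_{A/Q}$. For $Q = Q_{0}$ the partition is a function of the graph, and we are comparing the RSBM with the uniform measure on graphs having the same colour refinement. Call a pair $(G, \varsigma)$ \emph{refinable} if $\varsigma = \tau_{Q}$ for some $A$-partition $\tau$ of $G$. Let
\[
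\lambda_{*} = \sum \{ \lambda_{\Gamma} : \Gamma \text{ has length at least $3$ and } \lambda'_{\Gamma} = 0 \}.
\]
The cycles counted here cannot occur in a refinable pair.

\begin{theorem}\label{main_2}
\begin{enumerate}
\item Suppose $\Phi(Q') < \Phi(Q)$ for some quotient $Q'$ refining $Q$. Then $\nu^{n}(\text{refinable}) \to 0$, and so $\|\mu^{n} - \nu^{n}\|_{\mathrm{TV}} \to 1$.
\item Suppose $\Phi(Q') > \Phi(Q)$ for every quotient $Q' \neq Q$ refining $Q$. Then $\mu^{n}$ is contiguous to $\nu^{n}$, and
\[
\nu^{n}(\text{refinable}) \longrightarrow e^{-\lambda_{*}} > 0.
\]
If $\lambda_{*} = 0$, the contiguity is mutual. Moreover, if $i \in I \in Q$ and $U \subset V_{I}$ is any function of $(G, \sigma_{Q})$, then under $\mathcal{G}^{n}_{A}$
\begin{equation}\label{nothing}
\frac{1}{n} \Big( |U \cap \mathcal{C}_{i}| - \frac{s_{i}}{s_{I}} |U| \Big) \longrightarrow 0 \quad \text{in probability.}
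\end{equation}
\end{enumerate}
\end{theorem}

Part (i) follows from Markov's inequality and \eqref{first}, applied to $A/Q'$. For the rest of this section we assume the hypothesis of (ii).

\subsection{The posterior is uninformative}
Let $R^{*}$ be the matrix \eqref{block} whose colours are the kinds. With $\cO$ the pinned observation, put
\[
\beta(\eps) = \limsup_{n \to \infty} \max_{b} \E \big| \Prob[x_{p} = \cdot \mid \cO] - \pi_{b} \big|,
\]
where $p$ is any half-edge of kind $b$. By symmetry the choice of $p$ does not matter.

\begin{lemma}\label{flat}
We have $\beta(\eps) \to 0$ as $\eps \to 0$. If $(x, M) \sim \Prob$ and $y$ is a fresh uniform labelling that fits $M$, then $R_{x,y} \to R^{*}$ in probability. Also, \eqref{nothing} holds.
\end{lemma}

\begin{proof}
Take $\eps_{n} \geqslant 1/\log\log n$ from Proposition~\ref{overlap}, for the pinned observation. We first show that $R_{x,x^{1}} \to R^{*}$. The proof of \eqref{pincost} applies to any $Q$. With \eqref{first} and \eqref{sizebias}, it gives $\log Z' \geqslant n(\Phi(Q_{1}) - \Phi(Q)) - o(n)$ a.a.s. By Proposition~\ref{moment}, $R_{x,x^{1}}$ a.a.s.\ avoids a neighbourhood of each block overlap with $\Phi(Q_{R}) + \Delta_{R} > \Phi(Q)$. Only those with $Q_{R} = Q$ and $\Delta_{R} = 0$ remain.

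Suppose such an $R$ is not $R^{*}$. Then some kind $b = (I,J)$ carries more than one colour. By \eqref{Delta}, the edges joining kinds $b$ and $\bar{b}$ form disjoint cycles. If $x$ and $x^{1}$ agree on one half-edge of such a cycle, they agree on its partner. They also agree on the cluster of its vertex, and hence on the other half-edge of the cycle there. So they agree on every such cycle containing a marked edge. A.a.s.\ only $o(n)$ edges lie on cycles shorter than $\sqrt{\log n}$, and each longer cycle is marked with probability $1 - o(1)$. Thus $R_{x,x^{1}}$ is asymptotically diagonal on $b \times b$.

But $R$ is not diagonal there. If it were, each colour of kind $b$ would be a single type. That colour occurs at every cluster of $I$, and its reverse at every cluster of $J$. Both blocks would then be singletons, and $b$ would contain only one type. This excludes $R$, and so $R_{x,x^{1}} \to R^{*}$.

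For $p$ of kind $b$ and $t \in b$, the variable $\Prob[x_{p} = t \mid \cO]$ has mean $\pi_{b}(t)$ and second moment $\E R_{x,x^{1}}(t,t)/m_{b} \to \pi_{b}(t)^{2}$. So the expectation in the definition of $\beta$ tends to $0$ along $\eps_{n}$. By Jensen's inequality it is non-decreasing in $\eps$. Since $\eps_{n}$ may decay arbitrarily slowly, $\beta(\eps) \to 0$.

Let $\zeta_{p}(x)$ be the indicator vector of $x_{p}$ minus $\pi_{b}$, where $b$ is the kind of $p$. Then $R_{x,y} - R^{*} = n^{-1} \sum_{p} \zeta_{p}(x) \otimes \zeta_{p}(y)$, and so
\[
\E \|R_{x,x^{1}} - R^{*}\|_{2}^{2} = \frac{1}{n^{2}} \sum_{p,w} \E \Big[ \E\big[\langle \zeta_{p}(x), \zeta_{w}(x) \rangle \mid \cO\big]^{2} \Big].
\]
By Jensen's inequality, the right side still tends to $0$ when $\cO$ is replaced by $M$. This proves the second claim. By Cauchy--Schwarz, it also gives $\E \|n^{-1} \sum_{p} u_{p} \zeta_{p}(x)\|_{2}^{2} \to 0$ for any $u_{p} \in [0,1]$ determined by $M$. Taking $u_{p}$ to indicate the half-edges at $U$ proves \eqref{nothing}.
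\end{proof}

It now suffices to compute the second moment of $L$ near $R^{*}$. This requires a definite Hessian and the absence of arithmetic obstructions. We deduce both from Lemma~\ref{flat}.

\subsection{The Kesten--Stigum condition}
Let $\mathcal{E}_{b}$ be the space of mean-zero functions in $L^{2}(\pi_{b})$. When $N(b,b') > 0$, put $\Pi_{b,b'}(t,u) = N(t,u)/N(b,b')$ for $t \in b$ and $u \in b'$. Summing the definition of $N(t,u)$ shows that this matrix is stochastic and that $\pi_{b} \Pi_{b,b'} = \pi_{b'}$. So it maps $\mathcal{E}_{b'}$ to $\mathcal{E}_{b}$. When $N_{\gamma} > 0$, let $\Pi_{\gamma}$ be the product of these matrices along $\gamma$.

Let $\cH = \bigoplus_{b} \mathcal{E}_{b} \otimes \mathcal{E}_{b}$. Its elements are functions on pairs of types of the same kind, and we use the inner product $\langle f, f' \rangle = \sum_{t,t'} R^{*}(t,t') f(t,t') f'(t,t')$. Let $K$ be the operator on $\cH$ with blocks $N(b,b') \, \Pi_{b,b'} \otimes \Pi_{b,b'}$.

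\begin{lemma}\label{KS}
The spectral radius of $K$ is less than $1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{flat}, we can fix $\eps > 0$ with the following property. For large $n$, any $p$ of kind $b$ and any $f \in \mathcal{E}_{b}$, every estimator of $f(x_{p})$ from the pinned observation has mean squared error at least $\|f\|^{2}/2$.

Take a unit vector $g \in \mathcal{E}_{b}$ and $r \geqslant 1$. Let $\gamma$ range over the sequences of lengths $1, \ldots, r$ that start at $b$ and have $N_{\gamma} > 0$. Put
\[
g_{\gamma} = \Pi_{\gamma}^{*} g, \qquad f = \sum_{\gamma} N_{\gamma} \Pi_{\gamma} g_{\gamma}, \qquad V = \sum_{\gamma} N_{\gamma} \|g_{\gamma}\|^{2} = \langle g, f \rangle \leqslant \|f\|.
\]
Give a walk of $1$ to $r$ steps from $p$ the weight $g_{\gamma}(u)$, where $\gamma$ is its sequence of kinds and $u$ its final type. Exactly $N_{\gamma} \Pi_{\gamma}(x_{p}, u)$ walks have given $\gamma$ and $u$. So the weights sum to $f(x_{p})$, and their squares have expected sum $V$.

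Estimate $f(x_{p})$ by $\eps^{-1}$ times the total weight of the walks whose last edge is marked. When $B(p,r)$ induces a tree, the last edges are distinct, so the mean squared error is at most $V/\eps + o(1)$. Therefore $V^{2}/2 \leqslant V/\eps$, that is, $V \leqslant 2/\eps$ for every $r$.

Letting $g$ run through orthonormal bases, we find that $\sum_{\gamma} N_{\gamma} \|\Pi_{\gamma}\|^{2}$ converges, where $\gamma$ has any length and the norms are taken on mean-zero functions. The blocks of $K^{r}$ are sums of $N_{\gamma} \Pi_{\gamma} \otimes \Pi_{\gamma}$ over sequences of length $r$. Hence $K^{r} \to 0$.
\end{proof}

\subsection{Absence of hidden congruences}
\begin{lemma}\label{congruence}
Let $\theta$ be a complex function of modulus $1$ on pairs of types of the same kind, with $\theta(t,t') \theta(\bar{t}, \bar{t}') = 1$. Suppose that $\prod_{p} \theta(x_{p}, y_{p}) = 1$ for all labellings $x, y$ and all $n$. Then each matrix $\theta_{b} = (\theta(t,t'))_{t,t' \in b}$ has rank one.
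\end{lemma}

\begin{proof}
As an integral operator on $L^{2}(\pi_{b})$, each $\theta_{b}$ has Hilbert--Schmidt norm $1$. Suppose that $\theta_{b_{0}}$ has rank at least two. Then its operator norm is some $\varrho < 1$.

Fix $\eps > 0$, let $M' = M \setminus \omega$, and call the marked half-edges \emph{holes}. Let $\pi$ be the product of the measures $\pi_{b}$ over the holes. Let $\mathcal{Y}$ be the set of restrictions to the holes of labellings that fit $M'$. For two such labellings, each edge of $M'$ contributes $1$ to $\prod_{p} \theta(x_{p}, y_{p})$. So the tensor product $\Theta$ of the kernels $\theta_{b}$ over the holes equals $1$ on $\mathcal{Y} \times \mathcal{Y}$. As in Lindsey's lemma,
\[
\pi(\mathcal{Y})^{2} = \langle \one_{\mathcal{Y}}, \Theta \one_{\mathcal{Y}} \rangle \leqslant \varrho^{h} \pi(\mathcal{Y}),
\]
where $h$ is the number of holes of kind $b_{0}$. The law $\upsilon$ of $x$ on the holes, given $M'$, is supported on $\mathcal{Y}$. Therefore
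\begin{equation}\label{KLlower}
\E D(\upsilon \| \pi) \geqslant \eps m_{b_{0}} n \log (1/\varrho).
\end{equation}

For an upper bound, give the half-edges independent uniform times $U_{p} \in [0,1]$. For a hole $p$, let $\upsilon_{p}$ be the law of $x_{p}$ given $M'$, all the times, and the values of $x$ on earlier holes. By the chain rule,
\begin{equation}\label{chain}
\E D(\upsilon \| \pi) = \eps \sum_{b} \sum_{p \text{ of kind } b} \E\big[ D(\upsilon_{p} \| \pi_{b}) \mid p \text{ is a hole} \big].
\end{equation}
Condition on $p$ being a hole, and let $p'$ be its partner in $M$. Fix $t \in b$, let $\vartheta$ be the sign of $\upsilon_{p}(t) - \pi_{b}(t)$, and consider
\[
\Xi = \E\big[ \one\{U_{p'} > U_{p}\} \, \vartheta \, (\one\{x_{p} = t\} - \pi_{b}(t)) \big].
\]
The factor $\one\{U_{p'} > U_{p}\} \vartheta$ is determined by the times and by the pinned observation with the mark on $\{p,p'\}$ removed. Hence $\Xi \leqslant \beta(\eps) + o(1)$.

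On the other hand, given $x$, $M'$ and the times, $p'$ is uniform among the other holes of type $\overline{x_{p}}$. So the conditional probability of $U_{p'} > U_{p}$ is $1 - U_{p} + o(1)$ in probability, and
\[
\Xi = \E\big[ (1 - U_{p}) \, |\upsilon_{p}(t) - \pi_{b}(t)| \big] + o(1).
\]
Since $\Prob[1 - U_{p} < a] = a$ for $0 < a < 1$, it follows that $\E |\upsilon_{p} - \pi_{b}| \leqslant C \sqrt{\beta(\eps)} + o(1)$. Also $D(\upsilon_{p} \| \pi_{b}) \leqslant C |\upsilon_{p} - \pi_{b}|$. So \eqref{chain} is at most $C \eps n (\sqrt{\beta(\eps)} + o(1))$, which contradicts \eqref{KLlower} for small $\eps$.
\end{proof}

\subsection{The second moment near $R^{*}$}
For an array $x$, put $L_{x} = \one\{x \text{ fits } M\} / \Prob_{0}[x \text{ fits } M]$. Then $L$ is the average of $L_{x}$ over labellings.

\begin{lemma}\label{second}
Let $x, y$ be independent uniform labellings. If $\eta_{n} \to 0$ and $\eta_{n} \sqrt{n} \to \infty$, then
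\[
\mathcal{S}_{n} := \E_{x,y}\big[ \one\{|R_{x,y} - R^{*}| \leqslant \eta_{n}\} \E_{0}[L_{x} L_{y}] \big] \longrightarrow \det(\Id - K)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $z = n R_{x,y}$ and $\xi = (z - nR^{*})/(\sqrt{n} R^{*}) \in \cH$, with entrywise division. Let $\cJ f(t,t') = f(\bar{t}, \bar{t}')$, and let $\cH_{\pm}$ be the eigenspaces of this orthogonal involution.

\emph{Step 1: the weight.} A pairing fits both $x$ and $y$ exactly when it joins each pair $(t,t')$ to $(\bar{t}, \bar{t}')$. Let $\partial z$ list the differences $z(t,t') - z(\bar{t}, \bar{t}')$, together with the residues modulo $2$ of the entries fixed by reversal. Then $\E_{0}[L_{x} L_{y}] = 0$ unless $\partial z = 0$. In that case, the number of pairings that fit both is a product of factorials and double factorials of the entries of $z$. The margins of $z$ are fixed, so $\sum z \log R^{*}$ is constant. Stirling's formula gives, uniformly in our range,
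\begin{align}
\E_{0}[L_{x} L_{y}] &\sim w_{n} \exp\Big\{ \frac{1}{2} \sum z \log \frac{z}{nR^{*}} \Big\} \nonumber \\
&= w_{n} \exp\Big\{ \Big(\frac{1}{4} + O(\eta_{n})\Big) \|\xi\|^{2} \Big\}. \label{weight}
\end{align}
Here $w_{n}$ does not depend on $x$ or $y$, and \eqref{weight} is valid for all arrays.

\emph{Step 2: the law of $z$.} Fix $x$. To generate $y$, give each vertex of $V_{I}$ independently a cluster $i$ with probability $s_{i}/s_{I}$ and a uniform arrangement of its types, and then condition on the column sums of $z$. Before conditioning, $z$ has mean $nR^{*}$ and is a sum of $n$ i.i.d.\ bounded integer vectors, each collecting $s_{i}$ vertices from every cluster $i$ of $x$. Let $\Lambda_{1}$ be the lattice of all integer tables with zero margins, supported on pairs of the same kind. Let $\Lambda$ be its intersection with the lattice generated by differences of values of one summand. Then $z \in z_{0} + \Lambda$ for all labellings $y$, where $z_{0} = nR_{x,x}$ satisfies $\partial z_{0} = 0$.

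For $f \in \cH$ we have $\langle \xi, f \rangle = n^{-1/2} \sum_{p} f(x_{p}, y_{p})$. In computing its variance before conditioning, the sum over vertices amounts to giving $x$ and $y$ independent copies of the above law at one vertex. The terms with two equal half-edges give $\|f\|^{2}$, and those with two distinct half-edges give $\langle f, K \cJ f \rangle$. Averaging over $x$ in the same way shows that $\langle \xi, f \rangle$ is uncorrelated with the column sums. So the conditional Gaussian limit of $\xi$ has covariance
\[
\Sigma = \Id + K \cJ.
\]

Let $\varphi$ be the density of this Gaussian on the range of $\Sigma$, and $v_{n}$ the covolume of $\Lambda$ in the coordinates $\xi$. By the lattice local limit theorem \cite[\S 22]{rao}, a point of $z_{0} + \Lambda$ with bounded $\xi$ has probability $(1 + o(1)) v_{n} \varphi(\xi)$. Applying the local bound after an exponential tilt to mean $z$ shows that, throughout our range, this probability is at most
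\begin{equation}\label{tilt}
C v_{n} \exp\big\{ -\big(\tfrac{1}{2} - O(\eta_{n})\big) \langle \xi, \Sigma^{-1} \xi \rangle \big\},
\end{equation}
where the inverse is taken on the range of $\Sigma$.

\emph{Step 3: $\partial \Lambda = \partial \Lambda_{1}$.} Otherwise some character of the target group of $\partial$ is trivial on $\partial \Lambda$ but not on $\partial \Lambda_{1}$. Its composition with $\partial$ has the form $z \mapsto \prod \theta(t,t')^{z(t,t')}$, where $\theta(t,t') \theta(\bar{t}, \bar{t}') = 1$. This composition equals $1$ on $z_{0} + \Lambda$, so each $\theta_{b}$ has rank one by Lemma~\ref{congruence}. It then depends only on the margins of $z$ and is trivial on $\Lambda_{1}$, a contradiction.

\emph{Step 4: definiteness.} Write $\Sigma$ in blocks with respect to $\cH_{+} \oplus \cH_{-}$. By Lemma~\ref{KS}, the operator
\begin{equation}\label{schur}
(\Id - K) \cJ = \Id + \cJ - \Sigma = \begin{pmatrix} 2\,\Id - \Sigma_{++} & -\Sigma_{+-} \\ -\Sigma_{-+} & -\Sigma_{--} \end{pmatrix}
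\end{equation}
is invertible. Since $\Sigma$ is positive semidefinite, a null vector of $\Sigma_{--}$ would be a null vector of $\Sigma$, and hence of \eqref{schur}. So $\Sigma_{--}$ is positive definite. The Schur complement $2\,\Id - \Sigma'$ is then invertible, where $\Sigma' = \Sigma_{++} - \Sigma_{+-} \Sigma_{--}^{-1} \Sigma_{-+}$ is the covariance of $\xi_{+}$ given $\xi_{-} = 0$.

The same argument applies to $uK$ and $\Id + uK\cJ = (1-u)\Id + u\Sigma$ for all $u \in [0,1]$. At $u = 0$ the Schur complement is $\Id$. By continuity, $2\,\Id - \Sigma'$ is positive definite.

\emph{Step 5: the sum.} By Step 4, the product of \eqref{weight} and \eqref{tilt} has Gaussian decay on $\cH_{+}$. So the sum over $z \in z_{0} + (\Lambda \cap \ker \partial)$ is asymptotic to the corresponding integral. That is, $\mathcal{S}_{n}$ is asymptotic to the product of
\begin{itemize}
\item the constant $w_{n}$;
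\item the covolume, in the coordinates $\xi$, of the projection of $\Lambda$ to $\cH_{-}$;
\item the reciprocal of the index of $\Lambda \cap \ker \partial$ in the reversal-symmetric part of $\Lambda$;
\item the Gaussian density of $\xi_{-}$ at $0$, times $\E[e^{\|\xi_{+}\|^{2}/4} \mid \xi_{-} = 0]$.
\end{itemize}
The second factor depends only on $\partial \Lambda$. So does the third, since the index is the order of the torsion subgroup of $\partial \Lambda$. By \eqref{schur}, the last factor is a constant, depending only on $\dim \cH_{\pm}$, times
\[
\big( \det \Sigma_{--} \det(2\,\Id - \Sigma') \big)^{-1/2} = \det(\Id - K)^{-1/2}.
\]
Thus $\mathcal{S}_{n} \sim c_{n} \det(\Id - K)^{-1/2}$, where $c_{n}$ depends on the law of $z$ only through $\partial \Lambda$.

To find $c_{n}$, repeat the computation with $x, y$ uniform \emph{arrays}. Now $\Lambda$ is replaced by $\Lambda_{1}$ and $K$ by $0$, and by Step 3 the constant $c_{n}$ is unchanged. By symmetry, the average of $L_{x}$ over all arrays is identically $1$. So the new $\mathcal{S}_{n}$ is the probability that two independent uniform arrays fitting a given pairing have overlap within $\eta_{n}$ of $R^{*}$. This tends to $1$ by Chebyshev's inequality. Hence $c_{n} \to 1$.
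\end{proof}

\subsection{Proof of Theorem~\ref{main_2}(ii)}
We use the small subgraph conditioning theorem \cite[Theorem 1]{janson}, in the following form. Let $Y \geqslant 0$. Suppose the $X_{\Gamma}$ converge to independent Poisson variables with means $\lambda_{\Gamma}$ under $\Prob_{0}$, and with means $\lambda_{\Gamma}(1 + \delta_{\Gamma})$ under the measure with density $Y/\E_{0} Y$. Suppose also that
\[
\limsup \frac{\E_{0} Y^{2}}{(\E_{0} Y)^{2}} \leqslant \exp \sum_{\Gamma} \lambda_{\Gamma} \delta_{\Gamma}^{2} < \infty.
\]
Then $Y/\E_{0} Y$ converges in law, jointly with the $X_{\Gamma}$, to
\[
W = \prod_{\Gamma} (1 + \delta_{\Gamma})^{X_{\Gamma}^{\infty}} e^{-\lambda_{\Gamma} \delta_{\Gamma}},
\]
where the $X_{\Gamma}^{\infty}$ are the Poisson limits. Moreover $\E W = 1$, and almost surely $W > 0$ unless $X_{\Gamma}^{\infty} > 0$ for some $\Gamma$ with $\delta_{\Gamma} = -1$.

Let $Y = L$ if at least a fraction $1 - \eta_{n}$ of the pairs of labellings fitting $M$ have overlap within $\eta_{n}$ of $R^{*}$, and let $Y = 0$ otherwise. By Lemma~\ref{flat}, $\E_{0} Y \to 1$ if $\eta_{n} \to 0$ slowly enough. So $\E_{0} |L - Y| \to 0$, and \eqref{poisson} gives the Poisson hypotheses with $\delta_{\Gamma} = N'_{\gamma}/N_{\gamma} - 1$ for $\gamma \in \Gamma$. (We omit the classes with $N_{\gamma} = 0$, which never occur.)

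This $\delta_{\Gamma}$ is the trace of $\Pi_{\gamma}$ on mean-zero functions. By Lemma~\ref{KS},
\[
\sum_{\Gamma} \lambda_{\Gamma} \delta_{\Gamma}^{2} = \sum_{\ell \geqslant 1} \frac{\tr K^{\ell}}{2\ell} = -\frac{1}{2} \log \det(\Id - K) < \infty.
\]
In particular $\lambda_{*} < \infty$. Since $\E_{0} Y^{2} \leqslant \mathcal{S}_{n}/(1 - \eta_{n})$, Lemma~\ref{second} gives the remaining hypothesis. Thus $L \to W$ in law, jointly with the cycle counts.

Now condition on having no cycles of length $1$ or $2$. It follows that $d\mu^{n}/d\nu^{n}$ converges in law under $\nu^{n}$ to $W'$, the part of the product $W$ with lengths at least $3$. As $\E W' = 1$, Le Cam's first lemma shows that $\mu^{n}$ is contiguous to $\nu^{n}$. We have $W' > 0$ with probability $e^{-\lambda_{*}}$, so the contiguity is mutual if $\lambda_{*} = 0$.

A pair is refinable exactly when $d\mu^{n}/d\nu^{n} > 0$. Hence $\liminf \nu^{n}(\text{refinable}) \geqslant e^{-\lambda_{*}}$. A refinable pair has no cycle with $\lambda'_{\Gamma} = 0$, so \eqref{poisson} gives the matching upper bound. Finally, \eqref{nothing} is part of Lemma~\ref{flat}. \qed

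\section{Almost sure uniqueness of clusters in RSBM}\label{sec:unique}
We can now say which clusters the graph determines.

\begin{theorem}\label{main_3}
Suppose every row sum of $A$ is at least $3$, and let $(G, \sigma) \sim \mathcal{G}^{n}_{A}$.
\begin{enumerate}
\item If $\Phi(Q) > \Phi(Q_{1})$ for every quotient $Q \neq Q_{1}$, then $\sigma$ is a.a.s.\ unique.
\item If $\Phi(Q) < \Phi(Q_{1})$ for some quotient $Q$, then $G$ a.a.s.\ has exponentially many $A$-partitions.
\item If $\Phi$ has a unique minimiser $Q$, then $\sigma_{Q}$ is a.a.s.\ the unique $A/Q$-partition of $G$. Moreover, the law of $(G, \sigma_{Q})$ is contiguous to $\mathcal{G}^{n}_{A/Q}$, and no estimator detects the clusters inside a block of $Q$, in the sense of \eqref{nothing}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is contained in Theorem~\ref{main_1}. For (i), use the configuration model for $Q_{0}$ and the \emph{cut} observation, with $\eps_{n}$ from Proposition~\ref{overlap}. A.a.s.\ $x^{1}$ fits all but $o(n)$ edges of $M$. If $Q_{R} \neq Q_{1}$ and $\delta$ is small, the bound in Proposition~\ref{moment} tends to $0$. So $R_{x,x^{1}}$ is a.a.s.\ within $o(1)$ of a block overlap $R$ with $Q_{R} = Q_{1}$.

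For such an $R$, the blocks $I(c)$ and $I(\bar{c})$ are singletons, so $\kappa'$ is a bijection. As $\kappa$ is onto, it is a bijection too. By \eqref{profile}, the map $(\kappa')^{-1} \circ \kappa$ sends the types at a cluster $i$ onto the types at a single cluster $\alpha(i)$, preserving multiplicities. It commutes with reversal and preserves the weights $m_{t}$. So it has the form $(i,j) \mapsto (\alpha(i), \alpha(j))$ for an automorphism $\alpha$. Thus $x^{1}$ a.a.s.\ agrees with some $\alpha \circ x$ outside $o(n)$ half-edges.

Let $y$ be a fresh uniform labelling that fits all of $M$. The labelling $x^{1}$ was sampled using only $M \setminus \omega$, so $(y, x^{1})$ has the same law as $(x, x^{1})$. Hence $y$ also a.a.s.\ agrees with some $\alpha \circ x$ outside $o(n)$ half-edges.

Let $U$ be the set of vertices whose clusters in $y$ and $\alpha \circ x$ differ, and $U'$ the set of their neighbours outside $U$. A vertex of $U'$ has the same number of edges to each cluster in both partitions, so it has at least two edges to $U$. Therefore $U \cup U'$ spans at least $(3|U| + 2|U'|)/2$ edges. Since $|U'| \leqslant C|U| = o(n)$, \eqref{sparse} forces $U = \emptyset$ a.a.s.

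So $y$ a.a.s.\ lies in the orbit of $x$ under the automorphisms. All orbits have the same size. If the labellings fitting $M$ form more than one orbit, this event has conditional probability at most $1/2$. This proves (i).

For (iii), the quotients of $A/Q$ correspond to the quotients of $A$ coarser than $Q$, and have the same entropies. So (i) applies to $\mathcal{G}^{n}_{A/Q}$. Theorem~\ref{main_2}(ii) applies to $Q$, giving \eqref{nothing} and contiguity. Contiguity transfers uniqueness from $\mathcal{G}^{n}_{A/Q}$ to $(G, \sigma_{Q})$.
\end{proof}

We finish by evaluating the criterion in two families.

\subsection{When all total degrees are equal}
Suppose every row of $A$ sums to $d \geqslant 3$. We show that $\Phi(Q_{1}) < \Phi(Q)$ for every quotient $Q \neq Q_{1}$. Hence, for $k \geqslant 2$, the singularity and uniqueness theorems of \cite{brito, kp} hold with no further condition on the entries or the cluster sizes.

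At a vertex of $V_{I}$, choose a cluster $X$ with law $(s_{i}/s_{I})_{i \in I}$ and a uniform arrangement of its types $(X, Y_{1}), \ldots, (X, Y_{d})$. Expanding \eqref{Phi} gives
\[
\Phi(Q_{1}) - \Phi(Q) = \sum_{I} s_{I} \Big( H(X, Y_{1}, \ldots, Y_{d}) - \frac{1}{2} \sum_{l} H(X, Y_{l}) \Big).
\]
Each $Y_{l}$ is determined by $X$ and the others. Hence
\[
H(Y_{1}, \ldots, Y_{d} \mid X) \leqslant \Big(1 - \frac{1}{d}\Big) \sum_{l} H(Y_{l} \mid X).
\]
By reversal, $\sum_{I} s_{I} \sum_{l} H(Y_{l}) = d \sum_{I} s_{I} H(X)$. Together these give
\[
\Phi(Q_{1}) - \Phi(Q) \leqslant -\Big( \frac{1}{2} - \frac{1}{d} \Big) \sum_{I} s_{I} \sum_{l} \big( H(Y_{l}) - H(Y_{l} \mid X) \big) \leqslant 0.
\]

Equality would make each $Y_{l}$ independent of $X$, and any $d - 1 \geqslant 2$ of them independent given $X$. Take a block $J$ with $|J| \geqslant 2$, and a block $I$ with $a_{I,J} > 0$. For a half-edge of kind $(I,J)$, the variable $Y_{l}$ would be non-constant given $X$, which forces $a_{I,J} \geqslant 2$. But two such variables are sampled without replacement from a non-constant list, so they are dependent. The inequality is therefore strict.

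\subsection{When the graph is the incidence graph of a hypergraph}
Let $d \geqslant 3$ and $r = r_{1} + \cdots + r_{q} \geqslant 3$, with positive integers $r_{i}$ and $d \neq r$. For $i \leqslant q$ put $s_{i} = a_{q+1,i} = r_{i}$ and $a_{i,q+1} = d$. Put $s_{q+1} = d$, and let all other entries vanish. This describes a $d$-regular $r$-uniform hypergraph in which each hyperedge has exactly $r_{i}$ vertices from community $i$. The quotients correspond to the partitions $Q$ of $[q]$. With $r_{I} = \sum_{i \in I} r_{i}$,
\begin{equation}\label{hyper}
\Phi(Q) - \Phi(Q_{0}) = d \log \frac{r!}{\prod_{I} r_{I}!} - (d-1) \sum_{I} r_{I} \log \frac{r}{r_{I}}.
\end{equation}

Relative to $Q_{0}$, a cycle through $\ell \geqslant 2$ hyperedges has $\delta_{\Gamma} = (q-1)(1-r)^{-\ell} > -1$, so $\lambda_{*} = 0$. By Theorem~\ref{main_2}, the unplanted random hypergraph a.a.s.\ has such communities if \eqref{hyper} is positive for all $Q \neq Q_{0}$. It a.a.s.\ has none if \eqref{hyper} is negative for some $Q$. The case $q = 2$ is the occupation problem studied in \cite{cfmr, moore, pp}.

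Intermediate minimisers do occur. For $(r_{1}, r_{2}, r_{3}) = (1, 8, 8)$, the values of \eqref{hyper} are as follows, with rounded coefficients.
\[
\begin{array}{c|cccc}
(r_{I}) & (17) & (1, 16) & (9, 8) & (1, 8, 8) \\ \hline
\Phi(Q) - \Phi(Q_{0}) & 0 & 3.803 - 0.970\, d & 11.754 - 1.655\, d & 14.894 - 2.598\, d
\end{array}
\]
For $d = 3$, no community can be detected. For $d = 4, 5, 6$, the graph determines the small community exactly, while the two large ones cannot be separated better than by chance. For $d \geqslant 7$, all three are determined, up to exchanging the two large ones.

\begin{thebibliography}{99}

\bibitem{bbs} \'A. Backhausz, C. Bordenave and B. Szegedy. Typicality and entropy of processes on infinite trees. arXiv:2102.02653, 2021.

\bibitem{bbkmw} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237, 2020.

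\bibitem{barucca} P. Barucca. Spectral partitioning in equitable graphs. \emph{Physical Review E}, 95:062310, 2017.

\bibitem{rao} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem{bordenave_caputo} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probability Theory and Related Fields}, 163:149--222, 2015.

\bibitem{bowen} L. Bowen. A measure-conjugacy invariant for free group actions. \emph{Annals of Mathematics}, 171:1387--1400, 2010.

\bibitem{brito} G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman and L. V. Tran. Recovery and rigidity in a regular stochastic block model. In \emph{Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms}, pages 1589--1601, 2016.

\bibitem{charting} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos. Charting the replica symmetric phase. \emph{Communications in Mathematical Physics}, 359:603--698, 2018.

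\bibitem{cfmr} C. Cooper, A. Frieze, M. Molloy and B. Reed. Perfect matchings in random $r$-regular, $s$-uniform hypergraphs. \emph{Combinatorics, Probability and Computing}, 5:1--14, 1996.

\bibitem{csiszar_korner} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.

\bibitem{enflo} P. Enflo. On the nonexistence of uniform homeomorphisms between $L_{p}$-spaces. \emph{Arkiv f\"or Matematik}, 8:103--105, 1969.

\bibitem{frieze_pg} A. Frieze and X. P\'erez-Gim\'enez. Contiguity of unions of perfect matchings and random regular uniform hypergraphs. arXiv:2611.16160, 2026.

\bibitem{isaev} M. Isaev, T. Makai, B. McKay, P. Pra{\l}at, J. Tan and M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.

\bibitem{janson} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combinatorics, Probability and Computing}, 4:369--405, 1995.

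\bibitem{kp} S. Karmakar and M. Podder. Uniqueness of communities in regular stochastic block models. arXiv:2002.05577, 2020.

\bibitem{kunisky_yu} D. Kunisky and X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. arXiv:2404.17012, 2024.

\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403, 2008.

\bibitem{moore} C. Moore. The phase transition in random regular exact cover. arXiv:1502.07591, 2015.

\bibitem{mns} E. Mossel, J. Neeman and A. Sly. Stochastic block models and reconstruction. arXiv:1202.1499, 2012.

\bibitem{newman_martin} M. E. J. Newman and T. Martin. Equitable random graphs. \emph{Physical Review E}, 90:052824, 2014.

\bibitem{pp} K. Panagiotou and M. Pasch. Satisfiability thresholds for regular occupation problems. arXiv:1811.00991, 2018.

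\bibitem{wormald} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, pages 239--298. Cambridge University Press, 1999.

\bibitem{locked} L. Zdeborov\'a and M. M\'ezard. Locked constraint satisfaction problems. arXiv:0803.2955, 2008.

\end{thebibliography}

\end{document}
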